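# Probabilistic Linear Solvers: The Optimal Rate under a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a linear solver can converge when the $d\times d$ matrix is drawn from a known Gaussian prior. The prior must give well-conditioned matrices and spread its variance over the matrix at scale $1/d$; otherwise its mean and correlations need have no structure. The optimal convergence factor is the square root of an explicit spectral radius. It is attained by a strictly Bayesian solver using one matrix–vector product per iteration, and no solver that adaptively observes $o(d^2)$ linear functionals of the matrix in $o(d)$ rounds has a better factor per round. For Kronecker priors of this kind, GMRES preconditioned with the prior mean is optimal. For symmetric priors, the prior can be worth far more than a preconditioner for conjugate gradients. We construct priors with condition number at most $\kappa$ on which the Bayesian solver converges with factor $1/2$. In high dimension and for Gaussian right-hand sides, conjugate gradients with any fixed positive-definite preconditioner is slower by a factor $\kappa^{c/\log\log\kappa}$.

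**Keywords:** Probabilistic linear solvers · Optimal design · Preconditioning · Matrix Dyson equation

## 1 Introduction

This paper concerns the system
$$Ax^*=b, \tag{1}$$
in which $b\in\mathbb R^d\setminus\{0\}$ is known and $A\in\mathbb R^{d\times d}$ is accessible only through observations such as matrix–vector products. Probabilistic linear solvers treat Eq. (1) as an inference problem. Solution-based inference (SBI; Cockayne et al. 2019) puts a prior on $x^*$. Matrix-based inference (MBI; Hennig 2015; Wenger and Hennig 2020) puts a prior on $A$ or on its inverse.

Bartels, Cockayne, Ipsen and Hennig (2019) showed that SBI is a special case of MBI. They recovered conjugate gradients (CG) and GMRES as posterior means, and they interpreted preconditioners as prior information. They also raised two questions. What does the extra generality of MBI buy? Can a strictly Bayesian solver converge as fast as a Krylov method? The second is the trade-off between calibration and convergence that Hegde et al. (2026) approach through affine iterations.

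Both questions belong to one design problem: *given a prior on $A$, what should a solver observe, and how fast can its error decay?* Worst-case lower bounds (Nemirovsky 1992; Dereziński et al. 2026; Shamir 2026) do not answer this, since they concern classes of matrices such as those with a given condition number. Average-case results analyse a given Krylov method on an isotropic ensemble (Paquette and Trogdon 2020; Chen et al. 2023), or optimise over polynomial methods (Pedregosa and Scieur 2020). The closest results are the optimality theorems for approximate message passing (Celentano et al. 2020; Montanari and Wu 2022), which treat a planted signal, noise with independent entries and a fixed number of products; see also Fu et al. (2026).

### 1.1 Contribution

The results concern *regular* Gaussian priors on $A$. These are well conditioned and have variance of order $1/d$ spread over the whole matrix (Definition 1).

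1. The optimal convergence factor is identified for every regular prior, together with a strictly Bayesian solver that attains it (Section 3). The bounds are non-asymptotic and hold for a number of iterations proportional to $d$. The lower bound allows arbitrary adaptive linear observations, up to a small multiple of $d^2$.
2. For regular Kronecker priors, GMRES preconditioned with the prior mean attains the optimal factor (Section 4).
3. For some symmetric Kronecker priors, MBI is faster by an unbounded factor than CG with every fixed positive-definite preconditioner, in high dimension and for Gaussian $b$ (Section 5).

Short proofs appear inline, and the two long ones are in Appendix B. All guarantees are for $A$ drawn from the prior and for exact arithmetic. Cost is measured in observations of $A$.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\tau(M)=\operatorname{tr}(M)/d$. The Krylov space is $\mathcal K_m(A,b)=\operatorname{span}(b,Ab,\dots,A^{m-1}b)$. Matrix error terms are in the spectral norm.

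Positive constants $c,C$ depend only on the parameter $K$ below and may change from line to line. Labels (G1)–(G4) refer to the Gaussian estimates in Appendix A.

## 2 Matrix-Based Inference with Adaptive Information

### 2.1 Priors

Write $A=A_0+X$, where $X$ is centred Gaussian and $\operatorname{vec}(X)$ has covariance $\Gamma$.

**Definition 1.** For $K\ge1$, the prior is *$K$-regular* if

- **(P1)** $\Gamma\preceq (K/d)I$;
- **(P2)** $\operatorname{Var}(u^\top Aw)\ge 1/(Kd)$ for all unit vectors $u,w$;
- **(P3)** $\|A_0\|\le K$ and $\mathbb P(\sigma_{\min}(A)\ge 1/K)\ge 1/2$.

Conditions (P1) and (P2) hold for suitably scaled Kronecker and symmetric Kronecker covariances with well-conditioned factors. They also hold for sums of boundedly many such terms, and for independent entries with variances of order $1/d$. If only a preconditioned matrix $P_lAP_r$ is regular, the results apply to the preconditioned system. Regularity is assumed from now on.

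Two linear maps describe the covariance:
$$T(M)=\mathbb E[XMX],\qquad U(M)=\mathbb E[X^\top MX].$$
By (P3), (G1) and (G4), there is a constant $C_0$ such that $A$ lies in the open set
$$\mathcal G=\{\sigma_{\min}(A)>1/(2K),\ \|A\|<C_0\}$$
with probability at least $1-Ce^{-cd}$.

Since $A^{-1}$ need not be integrable, we truncate it. For a singular value decomposition $A=\sum_i\sigma_iu_iv_i^\top$, put
$$R(A)=\sum_i\min(1/\sigma_i,\,4K^2\sigma_i)\,v_iu_i^\top,\qquad H=\mathbb E\,R(A).$$
Then $R=A^{-1}$ on $\mathcal G$, while $\|R\|\le2K$ and $\|RA\|\le1$ everywhere.

The map $R$ is $4K^2$-Lipschitz in the Frobenius norm. Indeed, it is a block of an odd $4K^2$-Lipschitz function applied to the symmetric dilation of $A$. Scalar functions keep their Lipschitz constant on symmetric matrices in this norm, as one sees by expanding in the two eigenbases.

The central quantity is
$$\rho=\text{the spectral radius of } Q\mapsto H^\top U(Q)H \text{ on symmetric matrices.} \tag{2}$$
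It is the mean-square growth rate of a product of independent copies of $XH$.

### 2.2 Background on Gaussian conditioning

A *solver with $m$ rounds and budget $N$* observes finitely many linear functionals of $A$ in each round, at most $N$ in total, and then returns a vector $\hat x$. Its choices may be any measurable functions of $b$, the prior, an independent random seed and earlier rounds. A product with $A$ (right-multiplied information) or with $A^\top$ (left-multiplied information) consists of $d$ functionals.

Let $\mathcal F_t$ be the information after $t$ rounds, including the seed. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it, and set $A_t=\mathbb E_tA$ and $X_t=A-A_t$. The following conditioning argument is standard (Bolthausen 2014; Simchowitz et al. 2018).

**Lemma 2.** Given $\mathcal F_t$, the matrix $X_t$ is centred Gaussian with some covariance $\Gamma_t$. The covariance $\Gamma_{t+1}\preceq\Gamma_t$ is $\mathcal F_t$-measurable, and $A_{t+1}-A_t$ is conditionally centred Gaussian with covariance $\Gamma_t-\Gamma_{t+1}$.

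If the budget is at most $(\eta d)^2$, where $\eta\ge d^{-1/2}$, then $\operatorname{tr}(\Gamma-\Gamma_t)\le K\eta^2d$. Moreover, with probability at least $1-Ce^{-cd}$, all of the events
$$\mathcal E_t=\big\{\|A_t-A_0\|_F\le2\eta\sqrt{Kd},\ \ \mathbb P_t(A\notin\mathcal G)\le e^{-cd}\big\}$$
hold.

*Proof.* Write $\operatorname{vec}(X)=\Gamma^{1/2}\xi$ with $\xi$ standard normal, and process the functionals one at a time. Each is either redundant or reveals the component of $\xi$ along a unit vector that is determined by the past and orthogonal to its predecessors. By induction, the revealed components are independent standard normals, and $\xi$ remains standard normal on the orthogonal complement.

If $J_t$ projects onto the revealed directions, then
$$\operatorname{vec}(A_t-A_0)=\Gamma^{1/2}J_t\xi,\qquad \Gamma_t=\Gamma^{1/2}(I-J_t)\Gamma^{1/2}.$$
This gives the distributional claims and the trace bound.

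The variable $\max_t\|J_t\xi\|^2$ is stochastically dominated by $\chi^2_n$ with $n=\lfloor\eta^2d^2\rfloor\ge d$, so it exceeds $4n$ with probability at most $e^{-d/2}$. Finally, apply Doob's maximal inequality to the martingale $\mathbb P_t(A\notin\mathcal G)$. ∎

Because $b$ is known, observations that depend on $b$ do not invalidate this posterior.

Let $T_t,U_t$ be the maps $T,U$ formed with covariance $\Gamma_t$. They are linear in the covariance, so (G3) gives
$$\|(T-T_t)(M)\|_F,\ \|(U-U_t)(M)\|_F\le K\eta\sqrt d\,\|M\|. \tag{3}$$

### 2.3 The posterior expectation of the inverse

The inverse of the posterior mean differs from the posterior mean of the inverse. The next lemma identifies the correction, whatever the design.

**Lemma 3.** Suppose the budget is at most $(\eta d)^2$ with $d^{-1/2}\le\eta\le c$, and let $\bar B_t=A_t-T_t(H)$. On $\mathcal E_t$,
$$\|A_t\|\le C,\qquad \|\mathbb E_t[R]\,\bar B_t-I\|\le C\eta,\qquad \|\bar B_t^{-1}\|\le4K.$$

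*Proof.* The bounds $\|A\|<C_0$ and $\|X_t\|\le C$ hold together with positive conditional probability. This bounds $A_t$.

Conditionally on $\mathcal F_t$, write $X_t=\sum_a\xi_aE_a$ with independent standard normal $\xi_a$ and $\sum_a\|E_a\|_F^2\le Kd$. On $\mathcal G$ we have $\partial R/\partial\xi_a=-RE_aR$. Elsewhere this derivative has norm at most $4K^2\|E_a\|_F$. Gaussian integration by parts therefore gives
$$\mathbb E_t[RX_t]=-\mathbb E_t[R\,T_t(R)]+O(de^{-cd}),$$
where $T_t(R)=\sum_aE_aRE_a$. Since $\mathbb E_t[RA]=I+O(e^{-cd})$,
$$\mathbb E_t[R]\,\bar B_t-I=\mathbb E_t\big[R\,T_t(R-\mathbb E_tR)\big]+\mathbb E_t[R]\,T_t(\mathbb E_tR-H)+O(de^{-cd}).$$

For a unit vector $w$, each coordinate of $T_t(R)w$ is $Cd^{-1/2}$-Lipschitz in $A$ by (G2). By (G4) it has variance at most $C/d^2$. The first term on the right is thus $O(d^{-1/2})$.

For the second term, let $Y$ be centred Gaussian with covariance $\Gamma-\Gamma_t$, conditionally independent of $X_t$. The conditional law of $A_0+X_t+Y$ is the prior. Hence
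$$\|\mathbb E_tR-H\|_F\le4K^2\big(\|A_t-A_0\|_F+\mathbb E_t\|Y\|_F\big)\le C\eta\sqrt d,$$
and (G2) bounds the second term by $C\eta$. The bound on $\bar B_t^{-1}$ follows from $\|\mathbb E_tR\|\le2K$. ∎

For $d\ge C$, taking $t=0$ and $\eta=d^{-1/2}$ shows that $\|H^{-1}\|\le C$ and
$$H^{-1}=A_0-T(H)+O(d^{-1/2}). \tag{4}$$
This is the matrix Dyson equation, and the map in Eq. (2) is closely related to its stability operator (Ajanki et al. 2019). Deriving Eq. (4) by integration by parts and a variance bound is a standard technique (Haagerup and Thorbjørnsen 2005).

The map in Eq. (2) preserves the semidefinite cone. By the Perron–Frobenius theorem for cones, it has an eigenvector $Q\succeq0$ with eigenvalue $\rho$ and $\tau(Q)=1$. Conditions (P1) and (P2) give $K^{-1}I\preceq U(Q)\preceq KI$. Consequently,
$$H^\top U(Q)H=\rho Q,\qquad cI\preceq Q\preceq CI,\qquad c\le\rho\le C. \tag{5}$$

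## 3 The Optimal Rate

### 3.1 An optimal solver

Lemma 3 suggests estimating $x^*$ by $\bar B_t^{-1}b$. The solver below multiplies $A$ by this estimate and conditions on the result.

> **Algorithm 1.** For $t=0,1,2,\dots$
> 1. Set $B_t=A_t-\Omega_t$, where $\Omega_t=T_t(H)$.
> 2. Set $x_t=B_t^{-1}b$ (or $x_t=0$ if $B_t$ is singular).
> 3. Observe $Ax_t$ and update the posterior.

The term $\Omega_t$ plays the part of the Onsager correction in approximate message passing (Bayati and Montanari 2011; Bolthausen 2014). We put $x_{-1}=0$.

**Theorem 4.** Let the prior be $K$-regular. Let $\delta\in(0,1)$, $m\ge1$ and $N\ge0$ satisfy $N+md\le(c\delta d)^2$. Each of the following holds with probability at least $1-Cd\,e^{-c\delta^2d}$.

**(i)** The iterates of Algorithm 1 satisfy
$$\|x^*-x_t\|\le C(\rho+\delta)^{t/2}\|b\|\qquad\text{for all }t\le m.$$
This remains true for any $\mathcal F_t$-measurable corrections such that
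$$\Omega_tx_{t-1}=0,\qquad\|\Omega_t-T_t(H)\|\le c\delta. \tag{6}$$

**(ii)** The output of any given solver with $m$ rounds and budget $N$ satisfies
$$\|x^*-\hat x\|\ge c\,\max(\rho-\delta,0)^{m/2}\|b\|.$$

Moreover, $c\le\rho\le1-c$ whenever $d\ge C$.

*Proof.* See Appendix B.1. ∎

Thus $\sqrt\rho$ is the optimal convergence factor when $m\to\infty$, $m=o(d)$ and $N=o(d^2)$.

One argument proves both bounds. It shows that the steps $x_t-x_{t-1}$ evolve as if multiplied by fresh independent copies of $-HX$. This remains true when the posterior also incorporates everything that a competing solver observes.

### 3.2 Remarks

**Calibration.** The posterior of $x^*$ is the law of $A^{-1}b$ under the Gaussian posterior of Lemma 2. It is the exact conditional law, so credible sets have exactly their nominal coverage under the prior. By (i), the expected posterior mass outside the ball of radius $C(\rho+\delta)^{t/2}\|b\|$ about $x_t$ is at most $Cd\,e^{-c\delta^2d}$. For regular priors, strictly Bayesian inference therefore costs nothing in the rate of convergence.

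**Left-multiplied information.** Algorithm 1 never multiplies by $A^\top$. Part (ii) covers solvers that use many products with $A$ and $A^\top$ in every round, or that read individual entries. Within the stated budget, none of this improves the rate.

**Recycling.** Information carried over from earlier systems does not improve the rate for a new, random right-hand side either.

**Corollary 5.** Let $b\sim\mathcal N(0,I)$ be independent of $A$. Theorem 4(ii) remains valid if the solver performs $t_0$ additional rounds before $b$ is revealed, provided their observations count towards $N$.

*Proof.* Start the argument of Appendix B.1 at round $t_0$, with $e_{t_0}=x_{t_0}$. Only the base of the induction changes. The potential $\Psi_{t_0}$ is the quadratic form in $b$ with matrix $B_{t_0}^{-\top}U_{t_0}(Q)B_{t_0}^{-1}$. This matrix is independent of $b$. On $\mathcal E_{t_0}$ it is bounded and, by Eq. (3), has trace at least $cd$. Gaussian concentration shows that $\Psi_{t_0}$, $\|e_{t_0}\|^2$ and $\|b\|^2$ are all of order $d$, with probability at least $1-Ce^{-cd}$. ∎

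## 4 GMRES

For Kronecker priors, the view of prior information as a preconditioner loses nothing in the rate.

**Proposition 6.** Let the prior be $K$-regular with $\Gamma=d^{-1}\Sigma\otimes W$, so that $\operatorname{Cov}(A_{ij},A_{kl})=\Sigma_{ik}W_{jl}/d$. Under the conditions of Theorem 4,
$$\rho=\tau(\Sigma A_0^{-\top}WA_0^{-1})+O(d^{-1/2}).$$
GMRES, started at zero and right-preconditioned with $A_0^{-1}$, satisfies the bound of Theorem 4(i) after $t+1$ steps.

*Proof.* Let the columns of $S$ be a basis of $\operatorname{span}(x_0,\dots,x_{t-1})$. Gaussian conditioning gives
$$A_t=A_0+(A-A_0)S(S^\top WS)^{-1}S^\top W,\qquad \Gamma_t=d^{-1}\Sigma\otimes W_t,$$
with $0\preceq W_t\preceq W$. Hence $T_t(H)=\Sigma H^\top W_t/d=O(1/d)$. So $\Omega_t=0$ satisfies Eq. (6), and Eq. (4) gives $H=A_0^{-1}+O(d^{-1/2})$. Since $U(Q)=\tau(\Sigma Q)W$, we have $\rho=\tau(\Sigma H^\top WH)$.

With $\Omega_t=0$, the equation $A_tx_t=b$ shows inductively that $x_t\in\mathcal K_{t+1}(A_0^{-1}A,A_0^{-1}b)$. GMRES minimises the residual over this space. Residual and error are comparable on $\mathcal G$. ∎

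For $A_0=W=I$ and $\Sigma=\sigma^2I$, the factor is asymptotically $\sigma$. This agrees with the GMRES limit that Chen et al. (2023) computed in the complex case.

## 5 Conjugate Gradients

### 5.1 The symmetric Kronecker prior

Now let $A_0$ be symmetric, and let $X$ have the symmetric Kronecker covariance
$$\mathbb E[X_{ij}X_{kl}]=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/d. \tag{7}$$
Then $T(M)=U(M)=\tau(M)I+M^\top/d$. Taking traces in Eq. (5) gives $\rho=\tau(H^2)+O(1/d)$.

Let $\Pi_t$ be the orthogonal projector onto the complement of $\operatorname{span}(x_0,\dots,x_{t-1})$. The unobserved part of the matrix is $X_t=\Pi_tX\Pi_t$, so
$$T_t(H)=\tau(H)\Pi_t+O((t+1)/d).$$
Therefore $\Omega_t=s\Pi_t$ satisfies Eq. (6) for any $s$ sufficiently close to $\tau(H)$. Algorithm 1 becomes
$$B_0=A_0-sI,\qquad B_t=A-\Pi_t(A-B_0)\Pi_t,\qquad x_t=B_t^{-1}b. \tag{8}$$
Here $B_t$ depends on $A$ only through the observed products, and $B_t-B_0$ has rank at most $2t$. This is the multisecant Powell-symmetric-Broyden update of Schnabel (1983), started from a shifted prior mean.

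If $A_0$ is a multiple of the identity, then $x_t\in\mathcal K_{t+1}(A,b)$, and a Krylov method again attains the optimal rate. For general $A_0$, one might expect preconditioned CG to do so. It need not.

### 5.2 A prior that no CG preconditioner can replace

Fix an integer $L$, and let $q=L^{12}$ and $\varepsilon_i=q^{\,i-L-1}$ for $i=1,\dots,L$. Let $D$ be diagonal, with the entry $\varepsilon_i$ repeated $\lfloor d\varepsilon_i^2/(9L)\rfloor$ times for each $i$, and all other entries equal to $3$. Consider the prior
$$A=D+sI+X,\qquad s=\tau(D^{-1}), \tag{9}$$
with $X$ as in Eq. (7). Note that $\tau(D^{-2})\le2/9$ and $1/3\le s<1/2$.

**Theorem 7.** Let $L$ be sufficiently large, let $A$ follow Eq. (9), and let $b\sim\mathcal N(0,I)$ be independent of $A$. Let $M$ be any symmetric positive-definite matrix independent of $(A,b)$. There are constants $c_L,C_L>0$, depending only on $L$, such that the following hold with probability tending to one as $d\to\infty$, uniformly in $M$.

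**(i)** The matrix $A$ is positive-definite, with condition number at most $\kappa=48L^{12L}$.

**(ii)** The iteration (8) with $B_0=D$ satisfies
$$\|x^*-x_m\|\le C_L2^{-m}\|x^*\|\qquad\text{for all }m\le c_Ld.$$

**(iii)** For all $m\le d^{1/7}$ and all $x\in\mathcal K_m(M^{-1}A,M^{-1}b)$,
$$\|x^*-x\|\ge c_L\exp\big(-4m\,2^{-L}\log L\big)\|x^*\|.$$

Part (iii) applies to CG started at zero with preconditioner $M$, even if $M$ is designed with full knowledge of the prior. At small tolerances, CG needs at least a constant times $2^L/\log L$ products per digit, which is at least $\kappa^{c/\log\log\kappa}$ for an absolute constant $c>0$. The Bayesian solver needs a number that does not grow with $L$.

The construction is suggested by the deformed Wigner matrices of Lee and Schnelli (2016), in which a sparse set of extreme diagonal entries determines the edge of the spectrum.

*Proof of (i).* The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor 2007). Let $g\sim\mathcal N(0,I/d)$. For unit vectors $u,w$,
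$$\operatorname{Var}(u^\top Xu-w^\top Xw)=\tfrac4d\big(1-(u^\top w)^2\big)\le\operatorname{Var}\big(2g^\top(u-w)\big).$$
Put $a=\varepsilon_1/2$. Using $2g^\top u\le u^\top(D-aI)u+g^\top(D-aI)^{-1}g$, we obtain
$$\mathbb E\lambda_{\min}(A)\ge s+a-\tau\big((D-aI)^{-1}\big)\ge a\big(1-2\tau(D^{-2})\big)\ge\varepsilon_1/4.$$
The same comparison gives $\mathbb E\lambda_{\max}(X)\le2$.

By (G4), the spectrum of $A$ lies in $(\gamma,6)$, where $\gamma=\varepsilon_1/8$, except with exponentially small probability. This proves (i), and shows that the prior is $(1/\gamma)$-regular for large $d$.

*Proof of (ii).* Put $s'=\tau(H)$. Equation (4) gives $H=(A_0-s'I)^{-1}+o(1)$. Since $A$ is positive-definite with probability tending to one, $H\succeq-o(1)I$. As $A_0-s'I$ is bounded, it follows that $s'<\lambda_{\min}(A_0)$.

The function $f(y)=\tau((A_0-yI)^{-1})-y$ is convex for $y<\lambda_{\min}(A_0)$, and
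$$f(s)=0,\qquad f(s')=o(1),\qquad f'(s)\le-\tfrac79,\qquad f'(s')=\rho-1+o(1)\le-c.$$
The last inequality comes from Theorem 4. Thus $f'\le-c$ between $s$ and $s'$, and $s'=s+o(1)$. Consequently,
$$H=D^{-1}+o(1),\qquad\rho\le\tfrac29+o(1). \tag{10}$$
Now apply Theorem 4(i), conditionally on $b$, with $\delta=1/50$ and $\Omega_t=s\Pi_t$.

Part (iii) is proved in Appendix B.2. ∎

## 6 Discussion

For a regular Gaussian prior, the single number $\rho$ describes the best possible rate of convergence, and an exactly Bayesian solver attains it. Neither left-multiplied information nor the recycling of $o(d^2)$ observations improves that rate. The benefit of MBI lies in using the prior covariance and the prior mean together. For Kronecker priors, preconditioned GMRES already achieves the resulting rate. For symmetric priors, preconditioned CG can fall short by an arbitrarily large factor.

Several cases remain outside these results. Condition (P1) excludes priors that concentrate a large variance in a few directions, and (P3) excludes nearly singular systems. Priors on $A^{-1}$ and misspecified priors are not treated. Theorem 7 does not cover indefinite, nonsymmetric or iteration-dependent preconditioners. Its constants are large, so the size of the gain in moderate dimension is also open.

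## Appendix A Properties of Gaussian Matrices

Let $Y$ be a centred Gaussian $d\times d$ matrix with covariance $\Gamma'\preceq(K/d)I$. Let $S(M)$ denote either $\mathbb E[YMY]$ or $\mathbb E[Y^\top MY]$.

- **(G1)** The vectors $Yw$ and $Y^\top w$ have covariance at most $(K/d)\|w\|^2I$, and $\mathbb P(\|Y\|>C)\le e^{-d}$.
- **(G2)** $\|S(M)\|\le Kd^{-1/2}\|M\|_F\le K\|M\|$.
- **(G3)** $\|S(M)w\|^2\le K\|M\|^2\,\mathbb E\|Yw\|^2$ and $\|S(M)\|_F^2\le K\|M\|^2\operatorname{tr}\Gamma'$.
- **(G4)** If $f$ is real-valued and $\ell$-Lipschitz in the Frobenius norm, then $\operatorname{Var}f(Y)\le K\ell^2/d$. Also, $f(Y)$ deviates from its mean, or from its median, by more than $u$ with probability at most $2\exp(-du^2/(2K\ell^2))$.

For unit $u,w$, the variable $u^\top Yw$ has variance at most $K/d$. This gives (G1), with a union bound over $1/4$-nets of the sphere for the norm.

By Cauchy–Schwarz, the same variance bound gives $\|S(uw^\top)\|\le K/d$. Summing over a singular value decomposition of $M$ proves (G2). The first part of (G3) is again Cauchy–Schwarz, and the second follows by summing over a basis.

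Property (G4) consists of the Gaussian Poincaré and concentration inequalities (Boucheron et al. 2013).

## Appendix B Proofs

### B.1 Theorem 4

Let $\eta=c_1\delta$, with $c_1$ sufficiently small. The hypothesis is $N+md\le(\eta d)^2$, which implies $\eta\ge d^{-1/2}$.

Run Algorithm 1 and the competing solver together. In round $t+1$, observe $Ax_t$ and also the functionals that the competitor requests. Define $A_t$, $T_t$, $U_t$ and $x_t$ from the *combined* posterior. For (i) there is no competitor, and $\Omega_t$ satisfies Eq. (6) with tolerance $\eta$. For (ii) take $\Omega_t=T_t(H)$. On $\mathcal E_t$, Lemma 3 gives $\|B_t\|,\|B_t^{-1}\|\le C$.

Put
$$e_t=x_t-x_{t-1},\qquad g_t=X_te_t,\qquad \Delta=A_{t+1}-A_t.$$
Since $Ax_{t-1}$ and $Ax_t$ are known after round $t+1$, we have $X_{t+1}e_t=0$. Hence
$$g_t=\Delta e_t,\qquad T_t(H)e_t=\mathbb E_t[\Delta H\Delta]e_t.$$
Also $B_{t+1}x_t=Ax_t$ and $(X_t+\Omega_t)x_{t-1}=0$. Therefore
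$$B_{t+1}e_{t+1}=b-Ax_t=-(g_t+\Omega_te_t). \tag{11}$$

In Steps 1 and 2, each random estimate fails with conditional probability at most $Ce^{-c\eta^2d}$ on $\mathcal E_t$. By Lemma 2 and a union bound over $t<m\le d$, we may assume that all these estimates hold, that all $\mathcal E_t$ hold, and that $A\in\mathcal G$.

**Step 1: the next step is close to $-Hg_t$.** The matrix
$$Z=\big(A_t-T_{t+1}(H)\big)H-I=(\bar B_0H-I)+\big(A_t-A_0+(T-T_{t+1})(H)\big)H$$
is $\mathcal F_t$-measurable. On $\mathcal E_t$ it satisfies $\|Z\|\le C$, and Eqs. (3) and (4) give $\|Z\|_F\le C\eta\sqrt d$.

Since $B_{t+1}=A_t-T_{t+1}(H)+\Delta+O(\eta)$ and $\|\Delta\|\le C$, Eq. (11) yields
$$B_{t+1}(e_{t+1}+Hg_t)=Z\Delta e_t+\big(\Delta H\Delta-\mathbb E_t[\Delta H\Delta]\big)e_t+O(\eta\|e_t\|).$$

By (G1), the first term has mean square norm at most $(K/d)\|Z\|_F^2\|e_t\|^2$. Its norm is $C\|e_t\|$-Lipschitz in $\Delta$, so (G4) bounds it by $C\eta\|e_t\|$.

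Let $F(\Delta)$ be the norm of the second term, and let $\Delta'$ be a conditionally independent copy of $\Delta$. The Gaussian Poincaré inequality, applied to each coordinate, gives
$$\mathbb E_tF^2\le\mathbb E_t\|\Delta'H\Delta e_t+\Delta H\Delta'e_t\|^2\le\frac{4K}{d}\|H\|^2\|e_t\|^2\operatorname{tr}(\Gamma_t-\Gamma_{t+1})\le C\eta^2\|e_t\|^2.$$
On the set $\{\|\Delta\|\le C\}$, which has probability at least $1-e^{-d}$, the function $F$ is $C\|e_t\|$-Lipschitz. A Lipschitz extension from this set has median at most $C\eta\|e_t\|$. So (G4) bounds $F$ by $C\eta\|e_t\|$ as well. We conclude that
$$\|e_{t+1}+Hg_t\|\le C\eta\|e_t\|. \tag{12}$$

**Step 2: a potential contracts by the factor $\rho$.** With $Q$ from Eq. (5), define
$$\Psi_t=e_t^\top U_t(Q)e_t.$$
Let $V\succeq0$ be $\mathcal F_t$-measurable with $\|V\|\le C$. The variable $\|V^{1/2}g_t\|$ is $C\|e_t\|$-Lipschitz in $X_t$, and its second moment is $e_t^\top U_t(V)e_t$. By (G4),
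$$|g_t^\top Vg_t-e_t^\top U_t(V)e_t|\le C\eta\|e_t\|^2.$$

Use this first with $V=H^\top U_{t+1}(Q)H$. Equations (3) and (5) give $\|V-\rho Q\|_F\le C\eta\sqrt d$, so $\|U_t(V)-\rho U_t(Q)\|\le C\eta$ by (G2). Use it also with $V=H^\top H\preceq CQ$. Together with Eq. (12), this gives a constant $C_1$ such that
$$|\Psi_{t+1}-\rho\Psi_t|\le C_1\eta\|e_t\|^2,\qquad\|e_{t+1}\|^2\le C_1\Psi_t+C_1\eta\|e_t\|^2.$$

Let $C_2=\max(K,4C_1/\rho)$, and choose $c_1$ so that $C_1C_2\eta\le\min(\delta,\rho/2,C_1)$. We claim that $\|e_t\|^2\le C_2\Psi_t$ for all $t\le m$. This holds at $t=0$ because $U(Q)\succeq I/K$. If it holds at $t$, then $\Psi_{t+1}\ge\rho\Psi_t/2$, and so
$$\|e_{t+1}\|^2\le2C_1\Psi_t\le C_2\Psi_{t+1}.$$
It follows that $|\Psi_{t+1}-\rho\Psi_t|\le\delta\Psi_t$. Since $\Psi_0$ is comparable to $\|b\|^2$,
$$c\max(\rho-\delta,0)^t\|b\|^2\le\Psi_t\le C(\rho+\delta)^t\|b\|^2. \tag{13}$$

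**Step 3: the upper bound.** We have $\|X_t\|\le\|A\|+\|A_t\|\le C$. The last equality in Eq. (11) therefore gives
$$\|x^*-x_t\|\le2K\|b-Ax_t\|\le C\|e_t\|\le C\Psi_t^{1/2}.$$
With Eq. (13), this proves (i).

**Step 4: the lower bound.** The competitor's output $\hat x$ is $\mathcal F_m$-measurable. Put
$$\mu=b-A_m\hat x,\qquad w=\hat x-x_m,\qquad r^2=\|\mu\|^2+\mathbb E_m\|X_m\hat x\|^2=\mathbb E_m\|b-A\hat x\|^2.$$
Since $B_mw=-\mu-T_m(H)\hat x$, (G3) gives $\|w\|\le Cr$. Since $X_m\hat x=X_m(e_m+w)$,
$$\Psi_m\le C\,\mathbb E_m\|X_me_m\|^2\le C\big(\mathbb E_m\|X_m\hat x\|^2+\|w\|^2\big)\le Cr^2.$$
In particular, $\|e_m+w\|\le Cr$.

The residual norm $\|\mu-X_m(e_m+w)\|$ is thus a $Cr$-Lipschitz function of $X_m$ with second moment $r^2$. By (G4), it is at least $r/2$, except with conditional probability $2e^{-cd}$. Part (ii) follows from Eq. (13) and $\|A\|<C_0$.

**Step 5: $\rho$ is bounded away from one.** The iteration $x\leftarrow x+C_0^{-2}A^\top(b-Ax)$, started at zero, uses two rounds per step. On $\mathcal G$, its error after $k$ steps is at most $2K(1-\beta)^k\|b\|$, where $\beta=(2KC_0)^{-2}$.

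Apply (ii) to this solver with $\delta=\beta/4$, with $k$ a sufficiently large constant, and with $d\ge C$. The two bounds hold together with positive probability, which forces $\rho\le1-\beta/2$. The lower bound on $\rho$ is in Eq. (5). ∎

### B.2 Theorem 7(iii)

We show that every preconditioner leaves spectrum at $L$ widely separated scales, and cannot cluster it tightly at any of them. Constants now depend on $L$, and all $o(1)$ terms are uniform in $M$, which we treat as fixed.

**Step 1: the resolvent.** Let $\tilde A$ be $A$ with its eigenvalues clipped to $[\gamma,6]$. It is 1-Lipschitz in $A$, and equals $A$ except with probability $Ce^{-cd}$. Choose eigenpairs
$$\tilde Av_j=\lambda_jMv_j,\qquad v_i^\top\tilde Av_j=\delta_{ij},$$
and define
$$G(z)=(\tilde A-zM)^{-1}=\sum_j\frac{\lambda_j}{\lambda_j-z}v_jv_j^\top,\qquad\bar G=\mathbb EG,\qquad\omega(z)=\tau(\bar G(z)).$$

Put $h=d^{-1/6}$, and consider $z=-y$ or $z=y(1+\mathrm ih)$ with $y\ge0$. Then $\|G\|\le C/h$, and $G$ is $Ch^{-2}$-Lipschitz in $A$. By (G4), every fixed symmetric $V$ with $\tau(V^2)\le1$ satisfies
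$$\operatorname{Var}\tau(VG(z))\le Ch^{-4}d^{-2}. \tag{14}$$

We have $G(A-zM)=I+G(A-\tilde A)$ and $T(G)=\tau(G)I+G/d$. Integrating by parts as in Lemma 3, and using Eq. (14) with $V=I$, gives
$$\bar G(z)\big(D+sI-zM-\omega(z)I\big)=I+O(h^{-3}/d). \tag{15}$$

Let $P_i$ project onto the $\varepsilon_i$-eigenspace of $D$. Define
$$V_i=\frac{P_i}{\sqrt{\tau(P_i)}},\qquad \nu_i=\frac1d\sum_j(v_j^\top V_iv_j)\,\delta_{\lambda_j},\qquad w=\frac1{3\sqrt L}.$$
Then $\tau(V_i^2)=1$, $\sqrt{\tau(P_i)}=w\varepsilon_i+o(1)$, and
$$\tau(V_iG(z))=\int\frac{\lambda}{\lambda-z}\,d\nu_i(\lambda).$$
Each index $j$ has $\nu_i$-weight at most $C/d$. Equation (10) gives $\bar G(0)=D^{-1}+o(1)$. By Eq. (14), $\nu_i$ therefore has total mass $w+o(1)$, with probability tending to one.

**Step 2: the spectrum cannot be clustered.** This step is a matrix form of the density bound for free convolution with a semicircle (Biane 1997).

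Take $z=y(1+\mathrm ih)$ with $y>0$. Multiply Eq. (15) on the right by $\bar G^*$, and take the imaginary part of the normalised trace. As $M\succ0$,
$$\operatorname{Im}\omega\ge\operatorname{Im}\omega\cdot\tau(\bar G\bar G^*)-Ch^{-4}/d.$$
Since $\operatorname{Im}\bar G\succeq0$, we also have
$$\tau\big((\operatorname{Im}\bar G)^2\big)\le\min\big\{\tau(\bar G\bar G^*),\ Ch^{-1}\operatorname{Im}\omega\big\}.$$
If the second entry exceeds one, the previous inequality bounds the first by $1+Ch^{-5}/d$. In either case, Cauchy–Schwarz gives $\operatorname{Im}\tau(V_i\bar G)\le1+o(1)$.

Partition $(0,\infty)$ into *windows* $I_k=[(1+h)^k,(1+h)^{k+1})$. For $y=(1+h)^k$, we have $\operatorname{Im}\frac{\lambda}{\lambda-z}\ge\frac1{2h}$ on $I_k$. Chebyshev's inequality and Eq. (14) then show that
$$\nu_i(I_k)\le3h, \tag{16}$$
except with probability $Ch^{-4}d^{-2}$.

By the Courant–Fischer theorem, the ordered $\lambda_j$ are within constant factors of the ordered eigenvalues of $M^{-1}$. So only a fixed collection of $Cd/h$ windows can carry mass. As $h^{-5}/d\to0$, Eq. (16) holds for all $i$ and $k$ with probability tending to one.

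**Step 3: the scales cannot be merged.** The function
$$\varphi(y)=\omega(0)-\omega(-y)=\frac1d\,\mathbb E\sum_j\|v_j\|^2\frac{y}{\lambda_j+y}$$
increases continuously from $0$ to $s+o(1)>1/4$. Choose $y_i$ with $\varphi(y_i)=\varepsilon_i$, and put $y_0=0$.

Equation (15) gives
$$\bar G(-y_i)=(D+y_iM+\varepsilon_iI)^{-1}+o(1)\preceq(D+\varepsilon_iI)^{-1}+o(1)I.$$
Hence $\mathbb E\int\frac{\lambda}{\lambda+y_i}d\nu_i\le w/2+o(1)$. In the other direction, $I\succeq P_i$ gives, for $i\ge2$,
$$\varepsilon_{i-1}=\varphi(y_{i-1})\ge\sqrt{\tau(P_i)}\;\mathbb E\int\frac{y_{i-1}}{\lambda+y_{i-1}}\,d\nu_i.$$

Both integrals concentrate by Eq. (14). Put $\Lambda=L^5$. For large $L$, with probability tending to one,
$$\nu_i\big((3y_i,\infty)\big)\le\frac{2w}3+o(1),\qquad
\nu_i\big((0,3\Lambda^2y_{i-1}]\big)\le\frac{1+3\Lambda^2}{wq}+o(1)\le\frac w{12}.$$
The intervals $F_i=(3\Lambda^2y_{i-1},3y_i]$ therefore satisfy
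$$\nu_i(F_i)\ge w/4-o(1). \tag{17}$$
In particular they are nonempty, so $y_i>\Lambda^2y_{i-1}$.

**Step 4: the right-hand side.** Let $\beta_j=v_j^\top b$. Because $\sum_jv_jv_j^\top=\tilde A^{-1}\succeq I/6$, the vector $\beta$ has covariance at least $I/6$ given $A$. It can thus be written as an $\mathcal N(0,I/6)$ vector plus an independent vector.

Conditioning on the latter shows that, for fixed $\zeta>0$, at most $3\zeta d$ indices have $|\beta_j|\le\zeta$, with probability tending to one. Call these indices *small*. Fix $\zeta$, depending only on $L$, so that they carry $\nu_i$-mass at most $w/20$ for every $i$.

The rest of the proof is deterministic. We assume the preceding events, together with $\tilde A=A$ and $\|b\|^2\le2d$.

**Step 5: no polynomial is small at every scale.** For $x\in\mathcal K_m(M^{-1}A,M^{-1}b)$, there is a real polynomial $p$ of degree at most $m$, with $p(0)=1$, such that $x^*-x=p(M^{-1}A)x^*$. Since $x^*=\sum_j\beta_jv_j$,
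$$(x^*-x)^\top A(x^*-x)=\sum_jp(\lambda_j)^2\beta_j^2. \tag{18}$$
For $\lambda>0$ we have $|p(\lambda)|\ge\prod_r|1-\lambda/r|$, where $r$ runs over the moduli of the roots of $p$, with multiplicity.

Restrict $\nu_i$ to $F_i$. Delete the small indices, every window containing some $r$, and the neighbours of those windows. By Eq. (16), the deleted windows have mass at most $9mh=o(1)$. By Eq. (17), mass at least $w/6$ remains. Normalise it to a probability measure $\pi_i$, which gives each window mass at most $54\sqrt L\,h$.

Let $\psi(u)=-\log(1-e^{-u})$, a positive decreasing function. Then $\log|1-\lambda/r|\ge-\psi(|\log(\lambda/r)|)$. We split the integral according to whether $|\log(\lambda/r)|\ge1/L$. Every retained window is separated from $r$ by at least one whole window, and windows have logarithmic width at least $h/2$. Comparing the sum over windows with an integral gives, for large $L$,
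$$\int\log|1-\lambda/r|\,d\pi_i\ge-\psi(1/L)-216\sqrt L\int_0^{1/L}\psi(u)\,du\ge-2\log L. \tag{19}$$

Put $t_i=3\Lambda y_i$ for $0\le i<L$, and $t_L=\infty$. Suppose $r\in(t_{j-1},t_j]$.

- If $i>j$, then $\lambda/r\ge\Lambda$ on $F_i$, so $\log|1-\lambda/r|\ge\log(\Lambda-1)$ there.
- If $i<j$, then $\lambda/r\le\Lambda^{-(j-i)}$ on $F_i$, so $\log|1-\lambda/r|\ge-2\Lambda^{-(j-i)}$ there.

Use Eq. (19) for $i=j$, and let $\pi=\sum_{i=1}^L2^{-i}\pi_i$. Then
$$\int\log|1-\lambda/r|\,d\pi\ge2^{-j}\Big(\tfrac12\log(\Lambda-1)\,\mathbf 1_{j<L}-2\log L-2\sum_{k\ge1}(2/\Lambda)^k\Big).$$
For large $L$, the right side is nonnegative if $j<L$, and is at least $-3\cdot2^{-L}\log L$ if $j=L$.

Sum over the at most $m$ roots. Since $\pi$ has mass between $3/4$ and $1$, Jensen's inequality gives
$$\int p^2\,d\pi\ge\tfrac34\exp\big(-8m\,2^{-L}\log L\big).$$

Each index retained by $\pi$ has weight at most $C/d$ and satisfies $|\beta_j|>\zeta$. Hence the right side of Eq. (18) is at least $cd\int p^2d\pi$. As $\|A\|\le6$ and $\|x^*\|^2\le2d/\gamma^2$, part (iii) follows. ∎
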